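\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\dir}{\mathsf{d}}
\newcommand{\pub}{{\circ}}
\newcommand{\anon}{{\odot}}
\newcommand{\priv}{{\bullet}}
\newcommand{\push}{{\triangleright}}
\newcommand{\pull}{{\triangleleft}}
\newcommand{\both}{\Diamond}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Model}{\mathcal{M}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{What If Gossips Tell Everything?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Higher-Order Calls and the Complexity of Verifying Knowledge}
\institute{}
\maketitle

\begin{abstract}
Apt, Grossi and van der Hoek distinguished 18 types of calls in which agents
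exchange secrets, and asked what changes when calls also carry higher-order
information. We answer this for calls that pass on the speaker's entire view.
Our main result concerns private two-way calls. Suppose that a fixed set of
agents follows a commonly known finite-state protocol that is insensitive to the
order of disjoint calls. Then model checking CTL$^*$ with arbitrarily nested
individual, distributed and common knowledge is PSPACE-complete. For general
systems with perfect recall the corresponding problem is undecidable. If the set
of agents is part of the input, our problem is EXPSPACE-complete. The 18 types
fall into seven classes: public calls, private two-way calls, and five classes
for which, with at least eight agents and regular atomic propositions, model
checking is non-elementary. For unrestricted private two-way calls we also
determine exactly when two call sequences satisfy the same epistemic formulas.
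\end{abstract}

\section{Introduction}

Each of $n$ agents holds a secret, and the agents telephone one another in pairs
until all of them are familiar with all secrets. This is the gossip problem. Its
early literature counted calls, and found that for $n\ge4$ the optimum is $2n-4$
\cite{Tij,BS}. If nobody schedules the calls, each agent has to decide whom to
call from what she knows. This leads to epistemic gossip protocols
\cite{ADGH,AGH15}, which are knowledge-based programs in the sense of
\cite{FHMV}.

To verify such a protocol one has to compute what the agents know, and this
depends on what happens in a call. Apt, Grossi and van der Hoek \cite{AGH}
described 18 call types and ordered them by informativeness. They also proposed a
way to model common knowledge of the protocol. In all their types only secrets
are communicated, and they asked how much of their analysis survives if agents
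can communicate what they know about one another. We study this question together
with the verification problem behind it.

\paragraph{Background}

When only secrets are exchanged and knowledge does not depend on the protocol,
the logic of gossip is decidable \cite{AW,DHK}. For private two-way calls and
guards without nesting, so are partial correctness and termination \cite{AW}.
Protocol-dependent knowledge was studied for synchronous calls in \cite{DGKP}.
Higher-order calls were introduced by Herzig and Maffre \cite{HM} and by Cooper
et al.\ \cite{CHMMR}, who were concerned with the number of calls. In
\cite{CHMMR} a statement such as `$a$ knows that $b$ knows the secret of $c$' is
a propositional variable, and a call sets such variables by a stipulated rule.
Recently Balbiani, van Ditmarsch and Lerouvillois \cite{BDL} gave an infinitary
axiomatisation of a logic in which groups privately share all their information.
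For private two-way calls our indistinguishability relation is their resolution
relation. Their language has no protocols, no temporal operators and no common
knowledge.

Adding these features is usually very costly. For finite-state systems whose
agents recall all their observations, model checking temporal logic with common
knowledge is undecidable \cite{MS}. Without common knowledge it is
non-elementary, the number of exponentials growing with the alternation of
knowledge operators \cite{MS,BMM}. Polynomial space is known to suffice in
special cases, notably synchronous broadcast systems \cite{EGM}.

Our proofs use Mazurkiewicz traces \cite{DR}. That asynchronous agents gain
nested knowledge along causal chains is due to Chandy and Misra \cite{CM}, and
that gaining common knowledge requires simultaneity is due to Halpern and Moses
\cite{HMo}. Other logics of knowledge over causal orders appear in
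\cite{Ram,Pen}. Local temporal logics of traces can be checked in polynomial
space \cite{GK}, but their formulas speak about one execution, whereas a
knowledge operator ranges over many.

\paragraph{Contributions}

We let a call transmit everything that the speaker has observed. Our main result,
Theorem~\ref{thm:main}, concerns model checking CTL$^*$ with individual,
distributed and common knowledge, under a commonly known finite-state protocol.
For private calls the protocol must be insensitive to the order of disjoint
calls, as is every protocol composed of local automata. For private two-way calls
and a fixed set of agents the problem is PSPACE-complete, so it lies in the same
complexity class as the problem without any knowledge operators. It is
EXPSPACE-complete if the set of agents varies. The PSPACE bound is not specific
to gossip. It holds for any finite-state system of a fixed number of processes
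that exchange their views in private joint actions
(Corollary~\ref{cor:general}).

Two facts account for this bound. First, every information set, even for common
knowledge, consists of the continuations of a single call sequence. So the usual
subset construction is not needed. Second, of the exponentially many such
sequences that $k$ nested operators can refer to, only polynomially many are
different.

Private two-way calls turn out to be exceptional. The 18 types collapse to seven
classes, ordered differently than in \cite{AGH} (Proposition~\ref{prop:class}).
One class consists of the public calls, for which knowledge coincides with truth.
For the five classes that are neither public nor private two-way, model checking
is non-elementary for eight or more agents, with atomic propositions computed by
a fixed finite automaton.

For unrestricted private two-way calls we characterise the pairs of call
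sequences that satisfy the same formulas (Theorem~\ref{thm:same}). We also show
that the circular instruction `tell all you know up to depth $k$' has exactly one
meaning, which up to depth $k$ is as informative as telling everything. For the
five classes just mentioned, and six or more agents, no finite set of messages
achieves this even for $k=1$ (Theorem~\ref{thm:tell}).

\paragraph{Paper outline}

Section~\ref{sec:gossip} defines higher-order calls and protocols, and
Section~\ref{sec:lang} the logic. Section~\ref{sec:rel} compares the
indistinguishability relations and describes them for private two-way calls.
Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:appl} deals with
logical equivalence, bounded messages and common knowledge of epistemic
protocols. Section~\ref{sec:concl} lists what remains open.

\section{Higher-Order Gossip}\label{sec:gossip}

\subsection{Calls}

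Let $\Ag$ be a set of $n\ge3$ agents. The secret of $a$ is written $A$, that of
$b$ is written $B$, and so on. A \bfe{call} $ab$ consists of a caller $a$ and a
callee $b\ne a$, who are \bfe{involved} in it. The other agents are outsiders. We
write $\Sigma$ for the set of calls, $m=n(n-1)$ for its size, and $\Sigma_a$ for
the set of calls involving $a$. Two calls are \bfe{disjoint} if no agent is
involved in both. We use $\x,\y$ for calls, $\cc,\dd,\uu,\ww$ for finite call
sequences, $\epsilon$ for the empty sequence and a dot for concatenation.

We take the parameters of a call from \cite{AGH}. Its \bfe{privacy} $\pr$ is
$\pub$ (public: outsiders see the call), $\anon$ (anonymous: they notice only
that there is a call), or $\priv$ (private: they notice nothing). We order these
as $\pub<\anon<\priv$. Its \bfe{direction} $\dir$ says who is \bfe{affected}: the
callee for $\push$, the caller for $\pull$, and both for $\both$. Initially each
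agent is familiar with her own secret only. An affected agent becomes familiar
with all secrets of her partner. In a higher-order call she also receives his
view, as in a full-information protocol \cite{FHMV}.

\begin{definition}\label{def:view}
Let $\tau=(\pr,\dir)$. The \bfe{view} of $a$ is given by $V_a(\epsilon)=a$ and
\[
V_a(\cc.\x)=
\begin{cases}
(V_a(\cc),\x,V_b(\cc)) & \text{if $a$ is affected by $\x$ and $b$ is her partner,}\\
(V_a(\cc),\x) & \text{if $a$ is involved in $\x$ but not affected,}\\
(V_a(\cc),\x) & \text{if $a$ is an outsider and $\pr=\pub$,}\\
(V_a(\cc),*) & \text{if $a$ is an outsider and $\pr=\anon$,}\\
V_a(\cc) & \text{if $a$ is an outsider and $\pr=\priv$.}
\end{cases}
\]
We write $\cc\sim^\tau_a\dd$, or just $\cc\sim_a\dd$, if $V_a(\cc)=V_a(\dd)$.
\end{definition}

The third parameter of \cite{AGH}, observance, says whether $a$ sees what her
partner contributes or only the pooled information. Here the pooled information
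is $\{V_a(\cc),V_b(\cc)\}$. Since a view starts with the name of its owner, this
set determines $V_b(\cc)$. Observance therefore plays no role, and by a
\bfe{type} we mean one of the nine pairs $(\pr,\dir)$.

\subsection{Finite-state protocols}

An \bfe{automaton} $\Aut$ is a deterministic finite automaton over $\Sigma$ with
a partial transition function, whose states are labelled by sets of atomic
propositions. We write $\delta(\cc)$ for the state reached on $\cc$, and $X_\Aut$
for the set of sequences on which $\delta$ is defined. These are the sequences
that the protocol permits. As an input, an automaton is given by Boolean circuits
for its transitions and labels, the states being bit strings. This covers both
explicit tables and products of local automata.

We call $\Aut$ \bfe{commutative} if $\delta(\cc.\x.\y)=\delta(\cc.\y.\x)$ for all
$\cc$ and all disjoint $\x,\y$, either side being defined if the other is. For
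privacy $\priv$ we consider only commutative automata. The condition reflects
that such agents have no means of observing the order of two adjacent disjoint
calls. For instance, suppose that each agent has finitely many local states, and
that a call reads and changes only the states of the two agents involved. The
product, an asynchronous automaton in the sense of Zielonka \cite{Zie}, is
commutative.

\section{Language and Semantics}\label{sec:lang}

The language $\Lang^*$ has state formulas $\phi$ and path formulas $\psi$:
\begin{align*}
\phi &::= F_aS \mid p \mid \neg\phi \mid \phi\wedge\phi \mid K_a\phi \mid D_G\phi
          \mid C_G\phi \mid \mathsf{A}\psi,\\
\psi &::= \phi \mid \x \mid \neg\psi \mid \psi\wedge\psi \mid \mathsf{X}\psi
          \mid \psi\,\mathsf{U}\,\psi.
\end{align*}
Here $S$ is a secret, $p$ an atomic proposition and $G$ a non-empty set of
agents. We use the usual abbreviations, including $\mathsf{E}$ (on some path) and
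$\mathsf{G}$ (always). The \bfe{depth} of a formula is the nesting depth of its
operators $K_a$, $D_G$ and $C_G$. The language $\Lang$ of \cite{AGH} is the
fragment built from the atoms $F_aS$ by the Boolean connectives and $K_a$.

A prefix-closed set $X\subseteq\Sigma^*$ yields a model $\Model_X$ with domain
$X$, in which the relations $\sim_a$ are restricted to $X$. As in \cite{AGH},
this restriction expresses that $X$ is common knowledge. Truth at $\cc\in X$ is
defined as follows.
\begin{itemize}
\item $F_aS$ holds if $a$ is familiar with $S$ after $\cc$. For $X=X_\Aut$, the
  atom $p$ holds if it labels $\delta(\cc)$.
\item $K_a\phi$, $D_G\phi$ and $C_G\phi$ hold if $\phi$ holds throughout the
  class of $\cc$ under, respectively, $\sim_a$, the intersection of the $\sim_a$
  for $a\in G$, and the transitive closure in $X$ of their union.
\item $\mathsf{A}\psi$ holds if $\psi$ holds on all maximal paths from $\cc$ in
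  the tree $X$. A finite maximal path is continued by repeating its last node.
  The formula $\x$ holds on a path whose first step is the call $\x$, and
  $\mathsf{X}$ and $\mathsf{U}$ are `next' and `until'.
\end{itemize}
Although the protocol is finite-state, knowledge is defined by views, so the
agents have perfect recall.

\begin{example}
Let $\mathit{end}$ be $\neg\bigvee_{\x}\mathsf{E}\x$ and let $\mathit{Exp}$ be
$\bigwedge_{a,b}F_aB$. Termination is
$\mathsf{A}(\top\,\mathsf{U}\,\mathit{end})$ and partial correctness is
$\mathsf{AG}(\mathit{end}\to\mathit{Exp})$. The formula
$\mathsf{AG}(\mathit{end}\to K_cC_{\{a,b\}}\mathit{Exp})$ says that upon
termination $c$ knows that success is common knowledge between $a$ and $b$.
Fairness assumptions can be written as path formulas. \qed
\end{example}

The \bfe{verification problem} for $\tau$ is the following. Given an automaton
$\Aut$, commutative if $\pr=\priv$, a sequence $\cc\in X_\Aut$ and a state
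formula $\phi$, decide whether $\phi$ holds at $\cc$ in $\Model_{X_\Aut}$.

\section{Indistinguishability of Call Sequences}\label{sec:rel}

\subsection{Classification}

Write $\tau\subseteq\tau'$ if ${\sim^\tau_a}\subseteq{\sim^{\tau'}_a}$ for all
agents $a$.

\begin{proposition}\label{prop:class}
$(\pr,\dir)\subseteq(\pr',\dir')$ iff either $\pr=\pub$, or $\pr\le\pr'$ and
$\dir\in\{\both,\dir'\}$.
\end{proposition}

\begin{proof}
For $\pr=\pub$ a view lists all calls, so $\sim_a$ is the identity. Assume now
that $\pr\ne\pub$. If $\pr\le\pr'$ and $\dir\in\{\both,\dir'\}$, the view for the
second type can be computed from the view for the first. Recursively erase the
marks $*$ if $\pr'=\priv$, and erase the partner's view at each call by which the
owner is not affected under $\dir'$.

For the converse we give sequences that $a$ confuses under the first type only.
If $\pr'=\pub$, take $bc$ and $cb$. If $\pr=\priv$ and $\pr'=\anon$, take
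$\epsilon$ and $bc$. If $\dir\notin\{\both,\dir'\}$, let $\x\in\{ab,ba\}$ be the
call that does not affect $a$ under $\dir$. It does affect her under $\dir'$, so
we can take $bc.\x$ and $cb.\x$. \qed
\end{proof}

So the public types coincide and the other six are distinct. The classification
of \cite{AGH} is thus not preserved. There, non-public types with different
directions are incomparable for $n>3$, and for $n=3$ anonymous one-way calls give
strictly finer relations than anonymous two-way calls. Here the two-way relations
are the finer ones for every $n$.

\subsection{Private two-way calls}\label{sec:traces}

In this subsection $\tau=(\priv,\both)$. Two positions $i<j$ of a sequence are
\bfe{linked} if their calls share an agent. The \bfe{causal order} $\preceq$ is
the reflexive transitive closure of this relation. An \bfe{ideal} is a downward
closed set of positions, and we identify it with the corresponding subsequence.
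We write $\cc\equiv\dd$ if $\dd$ results from $\cc$ by swapping adjacent disjoint
calls. Such swaps preserve the causal order. We use two standard facts about
traces \cite{DR}.
\begin{description}
\item[(T1)] If $\uu$ is an ideal of $\cc$ and $\ww$ consists of the remaining
  calls, then $\cc\equiv\uu.\ww$.
\item[(T2)] $\cc\equiv\dd$ iff each agent is involved in the same list of calls
  in $\cc$ as in $\dd$.
\end{description}
A set $X$ is \bfe{closed} if it is closed under prefixes and under $\equiv$. By
(T1) it then contains all ideals of its members. If $\Aut$ is commutative, then
$X_\Aut$ is closed. Swaps change neither views, nor familiarity with secrets, nor
the state of a commutative automaton. So in these models truth is invariant under
$\equiv$.

For $\Gamma\subseteq\Sigma$, let $\partial_\Gamma\cc$ be the ideal generated by
the positions of $\cc$ whose calls are in $\Gamma$. We write $\partial_a$ for
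$\partial_{\Sigma_a}$, so that $\partial_a\cc$ is the causal past of $a$. For
$\x=ab$ put $\Sigma_\x=\Sigma_a\cup\Sigma_b$. Directly from the definition,
\begin{equation}\label{eq:step}
\partial_\Gamma(\cc.\x)=
\begin{cases}
\partial_\Gamma\cc & \text{if }\x\notin\Gamma,\\
(\partial_{\Gamma\cup\Sigma_\x}\cc).\x & \text{if }\x\in\Gamma.
\end{cases}
\end{equation}
In particular, if the last call of $a$ in $\cc$ is $\x$, with partner $b$, and
$\cc'$ is the prefix before it, then
\begin{equation}\label{eq:last}
\partial_a\cc=(\partial_a\cc'\cup\partial_b\cc').\x .
\end{equation}
Write $\cc\approx_\Gamma\dd$ if $\partial_\Gamma\cc\equiv\partial_\Gamma\dd$.

\begin{lemma}\label{lem:rel}
Let $X$ be closed and let $\cc,\dd\in X$.
\begin{enumerate}[(i)]
\item $\cc\approx_\Gamma\dd$ iff $\dd\equiv(\partial_\Gamma\cc).\ww$ for some
  $\ww\in(\Sigma\setminus\Gamma)^*$.
\item The relation for $D_G$ is $\approx_\Gamma$ with
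  $\Gamma=\bigcup_{a\in G}\Sigma_a$. In particular $\sim_a$ is
  $\approx_{\Sigma_a}$.
\item The relation for $C_G$ is $\approx_\Gamma$ with
  $\Gamma=\bigcap_{a\in G}\Sigma_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ One direction is (T1). For the other, \eqref{eq:step} gives
$\partial_\Gamma((\partial_\Gamma\cc).\ww)=\partial_\Gamma\partial_\Gamma\cc
=\partial_\Gamma\cc$.

$(ii)$ By (T1), $V_a(\cc)=V_a(\partial_\Gamma\cc)$ for $a\in G$. So
$\approx_\Gamma$ implies equality of these views. For the converse, note that the
list of calls of an agent in an ideal of $\cc$ is a prefix of her list in $\cc$.
Her list in a union of ideals is therefore the longest of her lists in the
members. By \eqref{eq:last} and induction on views, $V_a(\cc)$ determines the
lists of all agents in $\partial_a\cc$. Hence the views of the members of $G$
determine all lists in $\partial_\Gamma\cc=\bigcup_{a\in G}\partial_a\cc$, and
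(T2) applies.

$(iii)$ For $a\in G$ we have $\Gamma\subseteq\Sigma_a$, and so
$\partial_\Gamma\partial_a\cc=\partial_\Gamma\cc$. By $(ii)$, $\sim_a$ is
contained in $\approx_\Gamma$. For the converse it suffices to connect $\cc$ with
$\partial_\Gamma\cc$ inside $X$. Starting from $\cc$, apply operators
$\partial_a$ with $a\in G$ as long as one of them shortens the sequence. Each
application is a $\sim_a$ step, stays in $X$, and preserves the value of
$\partial_\Gamma$. The final sequence $\uu$ satisfies $\partial_a\uu=\uu$ for all
$a\in G$. So each $\preceq$-maximal position of $\uu$ involves all members of
$G$, whence $\uu=\partial_\Gamma\uu=\partial_\Gamma\cc$. \qed
\end{proof}

Thus each of $K_a$, $D_G$ and $C_G$ is an operator $[\Gamma]$, where
\begin{equation}\label{eq:box}
\cc\models[\Gamma]\phi\quad\text{iff}\quad
\phi\text{ holds at all }(\partial_\Gamma\cc).\ww\in X
\text{ with }\ww\in(\Sigma\setminus\Gamma)^*.
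\end{equation}

\begin{example}
Let $\cc=ab.cd.bc.ad$. Then $\partial_b\cc=ab.cd.bc$ and
$\partial_a\partial_b\cc=ab$. What $a$ and $b$ commonly know is what holds after
$ab$ and all its permitted continuations without a further call between them.
What three agents commonly know is what holds everywhere in $X$. \qed
\end{example}

\section{Complexity of Verification}\label{sec:main}

We refer to $(\priv,\push)$, $(\priv,\pull)$, $(\anon,\push)$, $(\anon,\pull)$
and $(\anon,\both)$ as the \bfe{five remaining types}.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}[(i)]
\item For every fixed $\Ag$, the verification problem is PSPACE-complete for
  $(\priv,\both)$ and for the public types.
\item If $\Ag$ is part of the input, it is EXPSPACE-complete for
  $(\priv,\both)$.
\item For every fixed $\Ag$ with $n\ge8$ and each of the five remaining types,
  it has no elementary algorithm. This holds for a fixed automaton that permits
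  all calls, and for formulas $\mathsf{AG}\phi$ in which $\phi$ uses only the
  labels of the automaton, Boolean connectives and operators $K_a$.
\end{enumerate}
\end{theorem}

The proof takes up this section. Until Section~\ref{sec:lower} we consider the
type $(\priv,\both)$ and a commutative automaton $\Aut$, and write $X$ for
$X_\Aut$. We may assume that the states of $\Aut$ record who is familiar with
which secret. This adds $n^2$ bits and preserves commutativity.

\subsection{Profiles}

\begin{definition}
The \bfe{$k$-profile} of $\cc\in X$ is defined by
\[
\pi_0(\cc)=\delta(\cc),\qquad
\pi_{k+1}(\cc)=\big(\pi_k(\partial_\Gamma\cc)\big)_{\Gamma\subseteq\Sigma}.
\]
\end{definition}

So a $k$-profile is a tree of height $k$ whose leaves are the states
$\delta(\partial_{\Gamma_k}\cdots\partial_{\Gamma_1}\cc)$. Since
$\partial_\Sigma\cc=\cc$, it determines $\delta(\cc)$. Profiles play the role of
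van der Meyden's $k$-trees \cite{Mey}. The difference is that a $k$-tree holds a
\emph{set} of $(k-1)$-trees for each agent, which costs one exponential per
level. Iterated causal pasts, to a small fixed depth, also underlie the gossip
automaton of Mukund and Sohoni \cite{MuS}.

\begin{lemma}\label{lem:profile}
\mbox{}
\begin{enumerate}[(i)]
\item $\pi_k(\cc)$ determines whether $\cc.\x\in X$ and, if so, it determines
  $\pi_k(\cc.\x)$.
\item If $\pi_k(\cc)=\pi_k(\dd)$, then $\cc$ and $\dd$ satisfy the same state
  formulas of depth at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Whether $\cc.\x\in X$ depends only on $\delta(\cc)$. Define a partial map
$U_\x$ on profiles. On states it is the transition function for $\x$. On a
$(k+1)$-profile $\pi$ it is given by
\begin{equation}\label{eq:update}
U_\x(\pi)_\Gamma=
\begin{cases}
\pi_\Gamma & \text{if }\x\notin\Gamma,\\
U_\x(\pi_{\Gamma\cup\Sigma_\x}) & \text{if }\x\in\Gamma.
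\end{cases}
\end{equation}
If $\cc.\x\in X$, then all its ideals lie in $X$. So
$\pi_k(\cc.\x)=U_\x(\pi_k(\cc))$ follows from \eqref{eq:step} by induction on
$k$.

$(ii)$ We use induction on the formula, for all $k$ at once. Atoms depend only on
$\delta(\cc)$, and the Boolean cases are immediate. By $(i)$, the same
continuations $\ww$ are permitted after $\cc$ and after $\dd$, and
$\pi_k(\cc.\ww)=\pi_k(\dd.\ww)$ for each of them. So corresponding paths from
$\cc$ and $\dd$ carry the same calls and, by the induction hypothesis, the same
state subformulas. This settles the case $\mathsf{A}\psi$.

For $[\Gamma]\phi$ we have
$\pi_{k-1}(\partial_\Gamma\cc)=\pi_{k-1}(\partial_\Gamma\dd)$. By $(i)$, these
two ideals have the same permitted continuations, with equal $(k-1)$-profiles.
Now apply \eqref{eq:box} and the induction hypothesis. \qed
\end{proof}

\subsection{Profiles are small}

A $k$-profile has $2^{mk}$ leaves. We show that for fixed $m$ it has only
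polynomially many different subtrees, however long $\cc$ is.

In a word, a \bfe{jump} on a letter leads from a position to the last earlier
position carrying that letter. Let $R_h$ be the set of positions of the word that
can be reached in at most $h$ jumps from an extra position placed after its end.
Sequences of jumps are known as rankers \cite{WI}. The next bound is of a kind
familiar from the theory of Simon's congruence \cite{Sim,FK}.

\begin{lemma}\label{lem:jumps}
In a word with at most $r$ different letters, $|R_h|+1\le\binom{h+r}{r}$.
\end{lemma}

\begin{proof}
We use induction on $h+r$. If $h=0$ or $r=0$, then $R_h$ is empty. Otherwise we
may assume that exactly $r$ letters occur. Let $i$ be the start of the shortest
suffix containing all of them. The part after $i$ has $r-1$ letters, so it
contains at most $\binom{h+r-1}{r-1}-1$ elements of $R_h$.

The first jump never lands before $i$. A later jump from a position $\ge i$ to a
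position $<i$ has the same result as the jump on that letter from $i$. So every
element of $R_h$ before $i$ is reached from $i$ in at most $h-1$ jumps, and there
are at most $\binom{h+r-1}{r}-1$ of these. Counting $i$ as well, we obtain
$|R_h|+1\le\binom{h+r-1}{r-1}+\binom{h+r-1}{r}=\binom{h+r}{r}$. \qed
\end{proof}

\begin{lemma}\label{lem:small}
A call sequence $\cc$ has at most $\binom{km+m+1}{m}^m$ ideals of the form
$\partial_{\Gamma_j}\cdots\partial_{\Gamma_1}\cc$ with $j\le k$.
\end{lemma}

\begin{proof}
Any two occurrences of a call are linked. So an ideal is determined by giving,
for each of the $m$ calls, its last occurrence in the ideal, if there is one. By
Lemma~\ref{lem:jumps} it suffices to prove the following claim: the last
occurrence of a call in $\partial_{\Gamma_j}\cdots\partial_{\Gamma_1}\cc$ belongs
to the set $R_{jm+1}$ of the word $\cc$.

For $j=0$ one jump suffices. Suppose that the claim holds for
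$\uu=\partial_{\Gamma_j}\cdots\partial_{\Gamma_1}\cc$, and let $i$ be the last
occurrence of $\x$ in $\partial_\Gamma\uu$. Then $i\preceq g$, where $g$ is the
last occurrence in $\uu$ of some call from $\Gamma$. So $g\in R_{jm+1}$. Take a
shortest sequence $i=i_0<i_1<\dots<i_r=g$ in which consecutive positions are
linked. The calls at $i_1,\dots,i_r$ are pairwise different: if those at $i_s$
and $i_t$ were equal, with $1\le s<t$, then $i_{s-1}$ would be linked to $i_t$.
Hence $r\le m$.

Put $g_r=g$. For $s=r-1,\dots,0$ let $g_s$ result from $g_{s+1}$ by a jump in
$\cc$ on the call at $i_s$. Since $i_s<i_{s+1}\le g_{s+1}$, the position $g_s$
exists and $i_s\le g_s$. The calls at $g_s$ and $g_{s+1}$ are those at $i_s$ and
$i_{s+1}$, so these positions are linked. Therefore $g_0\preceq g$, and $g_0$ is
an occurrence of $\x$ in $\partial_\Gamma\uu$ with $g_0\ge i$. By the choice of
$i$ we have $g_0=i$. Thus $i\in R_{(j+1)m+1}$. \qed
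\end{proof}

\subsection{The upper bounds}\label{sec:upper}

Store a profile as an acyclic graph in which equal subtrees are merged, with the
nodes numbered in depth-first order. A subtree of $\pi_k(\cc)$ is determined by
its height and by one of the ideals counted in Lemma~\ref{lem:small}. So the
graph has at most $(k+1)\binom{km+m+1}{m}^m$ nodes, each with at most $2^m$
children. For fixed $\Ag$ its size is polynomial in $k$ and in the length of a
state. By \eqref{eq:update}, each subtree of $U_\x(\pi)$ is a subtree of $\pi$ or
the image of one under $U_\x$. So $U_\x$ is computed in polynomial time, by
adding at most one node for each old node and then merging.

Let $k$ be the depth of the input formula. We compute $\pi_k(\cc)$ from
$\pi_k(\epsilon)$ by successive updates. We then evaluate formulas on profiles
recursively, which is sound by Lemma~\ref{lem:profile}. Atoms and Boolean
connectives are immediate, and two cases remain.
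\begin{itemize}
\item By \eqref{eq:box}, $[\Gamma]\phi$ fails at $\pi$ iff a profile falsifying
  $\phi$ can be reached from $\pi_\Gamma$ by permitted calls outside $\Gamma$.
\item For $\mathsf{A}\psi$, treat the calls and the maximal state subformulas in
  $\psi$ as propositions. The B\"uchi automaton for $\neg\psi$ has states of
  polynomial size and can be generated on the fly \cite{VW}. The formula fails at
  $\pi$ iff an accepting cycle can be reached in the product of this automaton
  with the transition system of profiles started at $\pi$. A profile that permits
  no call is given a loop.
\end{itemize}
Both cases amount to reachability tests in a graph whose vertices have polynomial
size, and whose edges and targets are decided by recursive calls. Savitch's
algorithm performs such a test in polynomial space, in addition to the space of
one recursive call. The depth of the recursion is at most the length of the
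formula, so the total space is polynomial. Note that the argument still works if
the transitions and labels of $\Aut$ are merely computable in polynomial space.

If $\Ag$ is part of the input, we store profiles as trees. They have exponential
size, and the same algorithm runs in exponential space. For the public types all
relations are the identity. The epistemic operators can then be deleted, and the
algorithm for $k=0$, which does not use commutativity, applies.

\subsection{The lower bounds}\label{sec:lower}

\paragraph{Part $(i)$}
Take the one-state automaton that permits only $ab$ and $ac$. It is commutative.
Reading the path formula $ab$ as a propositional variable, $\mathsf{A}\psi$ holds
at $\epsilon$ iff $\psi$ is valid. Validity in linear temporal logic with one
variable is PSPACE-hard \cite{DS}.

\paragraph{Part $(ii)$}
We reduce from the following EXPSPACE-complete problem \cite{vEB}. We are given
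$\ell$ in unary, a finite set of tiles with horizontal and vertical matching
relations, and a first and a last tile. The question is whether some rectangle
with $2^\ell$ columns can be tiled accordingly.

For $r=1,2$ we use a \emph{writer} $h_r$, an agent $t^r$ for each tile $t$, and
\emph{markers} $y^r_{i,\beta}$ for $1\le i\le\ell$ and $\beta\in\{0,1\}$. There
are also \emph{readers} $v_1,\dots,v_\ell$. The protocol permits only the
following calls.
\begin{itemize}
\item The writer $h_r$ may call any $t^r$, and any $y^r_{i,\beta}$ that no reader
  has called.
\item The reader $v_i$ may call $y^1_{i,\beta}$ for one $\beta$, and afterwards
  $y^2_{i,\beta}$ for the same $\beta$. She then stops.
\end{itemize}
A writer stores her last callee and her last tile, a reader stores her calls, and
a marker stores whether a reader has called it. The labels describe these local
states. This is a commutative automaton with circuits of polynomial size.

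To write tile $t$ in the column with binary number $\beta_\ell\cdots\beta_1$, the
writer $h_r$ calls $t^r,y^r_{1,\beta_1},\dots,y^r_{\ell,\beta_\ell}$ in this
order. She writes a row by going through the columns in increasing order. We
construct a formula that compares the latest rows of the two writers.

Let $\phi_0$ say that the last tiles of $h_1$ and $h_2$ match vertically. Let
$e_i$ be the disjunction of the calls of $v_i$. Let $\mathit{exact}_i$ say that
the last callee of each writer is a marker called by $v_i$, and that no other
reader has made a call. Put
\[
\phi_i=\mathsf{A}\big((e_i\wedge\mathsf{X}e_i)\to
\mathsf{XX}K_{v_i}(\mathit{exact}_i\to\phi_{i-1})\big).
\]
Fix one row for each writer and let $\gamma\in\{0,1\}^{\ell-i}$. We say that a
sequence is \emph{at $\gamma$} if $v_1,\dots,v_i$ have made no call and each
writer, after some complete rows, has written her fixed row up to a point in
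column $\gamma1^i$, where she has called the tile agent and at least the first
$i$ markers. We claim that $\phi_i$ holds at such a sequence iff the two rows
match in all columns with prefix $\gamma$.

This is clear for $i=0$. Let $i>0$, and let $v_i$ make her two calls with the bit
$\beta$. Her causal past $\uu$ then consists of these calls and, for each $r$,
the calls of $h_r$ up to the last one to $y^r_{i,\beta}$. That call lies in
column $\gamma\beta1^{i-1}$. So $\uu$ is at $\gamma\beta$, and it satisfies
$\mathit{exact}_i$. Every non-empty continuation of $\uu$ without $v_i$ falsifies
$\mathit{exact}_i$, since the writers can no longer call the two markers. By
\eqref{eq:box}, $K_{v_i}(\mathit{exact}_i\to\phi_{i-1})$ holds iff $\phi_{i-1}$
holds at $\uu$. The path quantifier covers both values of $\beta$, and the claim
follows.

Thus at the end of two rows $\phi_\ell$ says that they match in all columns. Its
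size is polynomial. Let $\phi'_\ell$ be the variant in which the matching
relation is reversed. Let $\psi$ say that an initial part of the path has the
following properties.
\begin{itemize}
\item It consists of complete rows, written by $h_1$ and $h_2$ in turn.
\item It respects the horizontal relation and has the required first and last
  tiles.
\item After each row but the first, $\phi_\ell$ or $\phi'_\ell$ holds, according
  to who wrote that row.
\end{itemize}
Each column takes exactly $\ell+1$ calls. So the usual description of a binary
counter with $\mathsf{X}$ and $\mathsf{U}$ gives such a $\psi$ of polynomial
size. A tiling exists iff $\mathsf{E}\psi$ holds at $\epsilon$.

\paragraph{Part $(iii)$}
The idea, as in the known lower bounds for perfect recall \cite{MS,BMM}, is to
let an agent's ignorance act as a quantifier. Consider first-order logic over
non-empty binary words, with the order $<$, a predicate for the letter $1$, and
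only three variables $z_1,z_2,z_3$. Its satisfiability problem is non-elementary
\cite{Sto,EVW}.

An \emph{assignment} is a word together with positions for $z_1,z_2,z_3$. Its
\emph{code} is a call sequence with nine blocks for each position of the word.
For $r=1,2,3$ in turn, three blocks are addressed to an agent $a_r$. They carry
the letter at this position and, for the two indices $s\ne r$, a bit saying
whether $z_s$ is at this position. The blocks addressed to $a_r$ are as follows.
\[
\begin{array}{l|l|l}
\text{type} & \text{bit }0 & \text{bit }1\\ \hline
(\priv,\push),\ (\anon,\push)\ & \ a_rh.a_rh.a_rh\ & \ a_rh.a_rg.a_rh\\
(\priv,\pull),\ (\anon,\pull)\ & \ ha_r.ha_r.ha_r\ & \ ha_r.ga_r.ha_r\\
(\anon,\both) & \ a_ra'_r & \ hg
\end{array}
\]
At most eight agents are used. In the first two rows $a_r$ is never affected. In
the third row $a_r$ and $a'_r$ talk only to each other. In each row all blocks
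have the same length. So in all cases the view of $a_r$ after a code determines,
and is determined by, the bits addressed to her. Two codes are therefore
$\sim_{a_r}$-related iff their assignments differ at most in $z_r$.

The set of codes is regular. So is, for each of the finitely many atomic
first-order formulas, the set of codes of the assignments that satisfy it. Let
$\Aut$ be the product of the minimal complete automata of these languages, with a
label $\mathit{code}$ for the first and one label for each of the others. In the
first two rows adjacent calls of a code always share an agent. So these languages
are closed under $\equiv$, and $\Aut$ is commutative. In the third row
commutativity is not required.

Translate atomic formulas into their labels, keep the Boolean connectives, and
translate $\exists z_r\,\theta$ into
$\neg K_{a_r}\neg(\mathit{code}\wedge\theta')$, where $\theta'$ is the
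translation of $\theta$. By induction, $\theta'$ holds at a code iff $\theta$
holds for its assignment. Hence $\theta$ is unsatisfiable iff
$\mathsf{AG}\neg(\mathit{code}\wedge\theta')$ holds at $\epsilon$. This completes
the proof of Theorem~\ref{thm:main}. \qed

\subsection{Beyond calls}

Let $\Sigma$ now be any finite set of \emph{actions}, each with a non-empty set
of participants. The participants of an action observe it and exchange their
views, and the other agents notice nothing. Private data and nondeterministic
choices can be recorded in the names of the actions. We keep the definition of
commutativity and use only labels as atoms.

\begin{corollary}\label{cor:general}
For every fixed $\Ag$, the verification problem for commutative automata over
such alphabets is PSPACE-complete, with the alphabet as part of the input.
\end{corollary}

\begin{proof}
Facts (T1) and (T2) hold for these alphabets. Let $\Sigma_\x$ be the set of
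actions that share a participant with $\x$, and take the union in \eqref{eq:last}
over all participants. The proof of Lemma~\ref{lem:rel} is then unchanged.

Say that two actions are of the same \emph{kind} if they have the same
participants. All sets $\Gamma$ arising in Lemma~\ref{lem:rel}, and all sets
$\Sigma_\x$, are unions of kinds. So profiles need only be indexed by such
unions. Actions of the same kind are linked, and whether two positions are linked
depends only on their kinds. Hence Lemma~\ref{lem:small} holds with kinds in
place of calls, and with $m<2^n$ the number of kinds. Section~\ref{sec:upper} now
applies, and hardness is inherited. \qed
\end{proof}

\section{Applications}\label{sec:appl}

We return to calls. Unless stated otherwise, the type is $(\priv,\both)$.

\subsection{When two gossips are the same}

In this subsection and the next, the model is $\Model_{\Sigma^*}$ and the
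formulas are those of $\Lang$. A sequence $\cc$ \bfe{realises} a non-empty word
$a_0\cdots a_j$ of agents if it has positions $i_0\preceq\dots\preceq i_j$ such
that each $a_s$ is involved in the call at $i_s$. Let $W_\ell(\cc)$ be the set of
realised words of length at most $\ell$. These are the process chains of
\cite{CM}, and they correspond to the propositional variables of \cite{CHMMR}.
Part $(i)$ below shows that they determine all formulas, including those with
negations and disjunctions under the knowledge operators.

\begin{theorem}\label{thm:same}
Consider unrestricted private two-way calls.
\begin{enumerate}[(i)]
\item $\cc$ and $\dd$ satisfy the same formulas of $\Lang$ of depth at most $k$
  iff $W_{k+2}(\cc)=W_{k+2}(\dd)$.
\item $\cc$ and $\dd$ satisfy the same formulas of $\Lang$ iff one can be
  rewritten into the other by the equations
  \[
  ab=ba,\qquad \x.\x=\x,\qquad \x.\y=\y.\x\ \text{ for disjoint }\x,\y.
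  \]
\end{enumerate}
\end{theorem}

\begin{proof}
Three facts follow from the definition of realisation.
\begin{description}
\item[(W1)] For a non-empty word $u$, $\cc$ realises $ua$ iff $\partial_a\cc$
  realises $u$.
\item[(W2)] A union of ideals realises a word iff one of its members does.
\item[(W3)] For each $\x$, the set $W_\ell(\cc.\x)$ is a monotone function of
  $W_\ell(\cc)$. Indeed, the words realised using the last position are the words
  $uv$, where $v$ is a non-empty word over the two agents of $\x$, and either $u$
  is empty or $\cc$ realises $ub$ for an agent $b$ of $\x$.
\end{description}

$(i)$ For $a_0\ne a_1$ put
$\chi(a_0\cdots a_j)=K_{a_j}\cdots K_{a_2}F_{a_1}A_0$. This formula holds iff the
word is realised. For $j=1$ this is how secrets spread. The induction step
follows from \eqref{eq:box} and (W1), because a realised word stays realised when
calls are appended. For the other words put $\chi(aau)=\chi(au)$ and
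$\chi(a)=\bigvee_{b\ne a}F_bA$. So for every word $u$ of length at most $k+2$,
the formula $\chi(u)$ has depth at most $k$ and expresses that $u$ is realised.
This gives one direction.

For the other we use induction on $k$. The atoms are determined by $W_2$. Let
$k\ge1$. By \eqref{eq:box}, (W3) and the induction hypothesis,
\begin{equation}\label{eq:star}
W_{k+1}(\partial_a\cc)\text{ determines the truth at $\cc$ of each }K_a\phi
\text{ of depth at most }k.
\end{equation}
By (W1), this set is determined by $W_{k+2}(\cc)$.

$(ii)$ Each equation preserves the realised words, so by $(i)$ it preserves
truth. Conversely, suppose that $\cc$ and $\dd$ realise the same words. By the
first equation we may treat calls as unordered pairs. We may also assume that
neither sequence can be shortened by the equations. Then between two consecutive
occurrences of a call $\x$ there is a different call that shares an agent with
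$\x$.

Call $\x_1\cdots\x_r$ a \emph{walk} if consecutive calls in it are different and
share an agent. Write $\x_s=\{a_s,b_s\}$ and let $N=|\cc|+|\dd|+1$. We claim that
the walk is a subsequence of $\cc$ iff $\cc$ realises
$(a_1b_1)^N\cdots(a_rb_r)^N$, and likewise for $\dd$. From left to right this is
immediate. Conversely, the $2N$ positions realising $(a_sb_s)^N$ are weakly
increasing, so two consecutive ones coincide. The call at that position is
$\x_s$. The positions so obtained increase weakly with $s$, and in fact strictly,
since $\x_s\ne\x_{s+1}$. This proves the claim. So $\cc$ and $\dd$ have the same
walks as subsequences.

Any run of successive occurrences of $\x$ can be joined into a walk by the
separating calls noted above. So the number $n_\x$ of occurrences of $\x$ is the
largest number of occurrences of $\x$ in a walk that is a subsequence. Hence it
is the same in $\cc$ and $\dd$.

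Now let $\x\ne\y$ share an agent. The $i$-th $\x$ precedes the $j$-th $\y$ iff
some walk $\uu.\ww$ is a subsequence, where $\uu$ contains at least $i$
occurrences of $\x$ and $\ww$ at least $n_\y-j+1$ occurrences of $\y$. From right
to left this follows by counting. From left to right, let $\uu$ join the first
$i$ occurrences of $\x$, and let $\ww$ join the occurrences of $\y$ from the
$j$-th onwards. So $\cc$ and $\dd$ order these occurrences in the same way. Each
agent therefore has the same list of calls in both, and $\cc\equiv\dd$ by (T2).
\qed
\end{proof}

\subsection{Telling formulas instead of views}

Views grow without bound. It is natural to let agents say only which formulas
they know, up to some depth. This description is circular. What an agent knows
depends on what would have been said in the sequences that she considers
possible, and with private calls these can be longer than the actual one.

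Let $1\le k\le\omega$, and let $\simeq$ be any family of equivalence relations
$\simeq_a$ on $\Sigma^*$. Interpret $\Lang$ by means of $\simeq$. The
\bfe{theory} of $b$ at $\cc$ is the set of formulas $\phi$ of depth less than $k$
such that $K_b\phi$ holds at $\cc$. Define a new family $\Phi_k(\simeq)$ as
follows. It relates $\cc$ and $\dd$ for $a$ iff she has the same list of calls in
both, and at corresponding calls her partner has the same theory just before the
call. The possible meanings of the circular description are the fixpoints of
$\Phi_k$.

For comparison, a \bfe{finite message scheme} is any function $\mu$ with finite
range, used to choose messages. The resulting \bfe{observations} $O_a(\cc)$ are
defined like the views in Definition~\ref{def:view}, except that an affected
agent receives $\mu(O_b(\cc),\x)$ from her partner $b$. The memory of the agents
remains unbounded.

\begin{theorem}\label{thm:tell}
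\mbox{}
\begin{enumerate}[(i)]
\item For $(\priv,\both)$ the operator $\Phi_k$ has exactly one fixpoint. Under
  it, all formulas of $\Lang$ of depth at most $k$ have the same truth values as
  under $\sim$. For finite $k$ only finitely many theories occur.
\item Let $n\ge6$ and consider one of the five remaining types. For every finite
  message scheme there are an agent $a$, a propositional formula $\phi$ and
  sequences $\cc,\dd$ with $O_a(\cc)=O_a(\dd)$ such that, under $\sim$, the
  formula $K_a\phi$ holds at $\cc$ and fails at $\dd$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Let $\simeq$ be either a fixpoint or $\Phi_k(\sim)$. In both cases
${\simeq}=\Phi_k(\simeq')$, where $\simeq'$ is $\simeq$ or $\sim$. We show that
$\simeq$ and $\sim$ agree on formulas of depth at most $k$. It follows that
$\Phi_k(\simeq)=\Phi_k(\sim)$, which gives both existence and uniqueness. The
last claim then follows from \eqref{eq:star}.

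First, ${\sim_a}\subseteq{\simeq_a}$, by induction on views. If
$V_a(\cc)=V_a(\dd)$, then $a$ has the same calls, and at each of them her partner
$b$ has the same view. The prefixes before that call are related by $\sim_b$, and
by the induction hypothesis also by $\simeq_b$. So the theories of $b$ under
$\simeq'$ agree. Consequently ${\sim}\subseteq{\simeq'}\subseteq{\simeq}$.

Now let $j\le k$ be a positive integer, and assume agreement on formulas of depth
less than $j$. We claim that
\begin{equation}\label{eq:incl}
\cc\simeq_a\dd\quad\text{implies}\quad
W_{j+1}(\partial_a\cc)\subseteq W_{j+1}(\partial_a\dd).
\end{equation}
We use induction on $|\cc|$, for all $a$ and $\dd$. If $a$ has no call in $\cc$,
there is nothing to prove. Otherwise let $b$ be the partner in her last call, and
let $\cc'$ and $\dd'$ be the prefixes before this call. Then $\cc'\simeq_a\dd'$,
so $W_{j+1}(\partial_a\cc')\subseteq W_{j+1}(\partial_a\dd')$.

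Next, let $u\in W_{j+1}(\partial_b\cc')$. By the induction hypothesis for $\cc'$
and $b$, the word $u$ is realised throughout the $\simeq'_b$-class of $\cc'$. The
formula $\chi(u)$ has depth less than $j$, so it has its usual meaning under
$\simeq'$. It therefore belongs to the theory of $b$ at $\cc'$, and hence at
$\dd'$. Since $\dd'\sim_b\partial_b\dd'$, it holds at $\partial_b\dd'$. Thus
$W_{j+1}(\partial_b\cc')\subseteq W_{j+1}(\partial_b\dd')$. Now \eqref{eq:incl}
follows from \eqref{eq:last}, (W2) and (W3).

By symmetry, equality holds in \eqref{eq:incl}. Let $\phi$ have depth less than
$j$. By \eqref{eq:star}, the truth value of $K_a\phi$ under $\sim$ is constant on
each $\simeq_a$-class, and such a class is a union of $\sim_a$-classes. So $\phi$
holds throughout the $\simeq_a$-class of $\cc$ iff it holds throughout its
$\sim_a$-class. This is agreement at depth $j$.

$(ii)$ Let $T$ exceed the number of messages. Suppose first that $\pr=\anon$.
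Take agents $a,a',b,b',y,z$, and a call $\x$ between $a$ and $b$ that affects
$a$. For $i+j\le T$ put
\[
\cc_{i,j}=(aa')^i.(yz)^{T-i-j}.(bb')^j.\x .
\]
Before $\x$, the observation of $a$ depends only on $i$, and that of $b$ only on
$j$. Choose $j<j'$ for which $b$ sends the same message, and let $i=T-j'$. Then
$O_a(\cc_{i,j'})=O_a(\cc_{i,j})$. Let $\phi=\neg F_yZ\wedge\neg F_zY$. After
$\cc_{i,j'}$ the view of $a$ identifies every call, so $K_a\phi$ holds. After
$\cc_{i,j}$ even $\phi$ is false.

Now let the type be $(\priv,\push)$, and take agents $s,a,b,r,y,z$. For
$1\le i,j\le T$, let $\cc_{i,j}$ result from $(sa.sb)^T.zb.ba$ by inserting $ar$
immediately before the $i$-th $sa$, and $br$ immediately after the $j$-th $sb$.
Agent $s$ is never affected. So before the last call, the observation of $a$
again depends only on $i$, and that of $b$ only on $j$. Let
\[
\phi=(F_yB\wedge\neg F_yZ)\to F_yA .
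\]
We claim that $K_a\phi$ holds at $\cc_{i,j}$ iff $i\le j$.

If $i>j$, insert $ry$ immediately after $br$. This leaves the view of $a$
unchanged and falsifies $\phi$. If $i\le j$, take any $\dd\sim_a\cc_{i,j}$. The
view of $a$ shows that the lists of calls of $a$, $b$ and $s$ in $\dd$ begin with
their lists in $\cc_{i,j}$. So in $\dd$ the call $ar$ precedes the $i$-th $sa$,
which precedes the $j$-th $sb$, which precedes the first $br$. This $br$ is the
only call in which $b$ passes on $B$ without $Z$. So if $y$ is familiar with $B$
and not with $Z$, then $B$ reached $y$ through this call. At that moment $r$ was
already familiar with $A$, which then travelled along with $B$. This proves the
claim.

Choose $j<j'$ for which $b$ sends the same last message, and take $\cc_{j',j'}$
and $\cc_{j',j}$. For $(\priv,\pull)$ reverse all calls. \qed
\end{proof}

\subsection{Common knowledge of epistemic protocols}

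We recall the definitions of \cite{AGH}. An \bfe{epistemic protocol} $P$ is a
finite set of instructions $\phi\to ab$, where the guard $\phi$ is a Boolean
combination of formulas $K_a\psi$ of $\Lang$. Let $g_\x$ be the disjunction of
the guards for the call $\x$. For $X\subseteq\Sigma^*$, let $\mathbf{C}_{(P,X)}$
be the least set that contains $\epsilon$, and that contains $\cc.\x$ whenever
$\cc\in X\cap\mathbf{C}_{(P,X)}$ and $g_\x$ holds at $\cc$ in $\Model_X$. The set
$\mathbf{C}_P=\mathbf{C}_{(P,\Sigma^*)}$ describes agents who evaluate their
guards without knowing the protocol. We call $X$ a \bfe{solution} if
$X=\mathbf{C}_{(P,X)}$. Solutions describe agents among whom $P$ is common
knowledge.

A formula is \bfe{positive} if it is built from the atoms $F_aS$ by $\wedge$,
$\vee$ and $K_a$. Boolean combinations of positive formulas $K_a\psi$ include the
guards $\neg K_aF_bA$ of Hear My Secret and $\neg K_aF_aB$ of Learn New Secrets
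\cite{AGH15}, as well as their higher-order variants.

\begin{corollary}\label{cor:protocols}
Fix $\Ag$ and consider private two-way calls.
\begin{enumerate}[(i)]
\item Given $P$ and a commutative automaton $\Aut$, it can be decided in
  polynomial space whether $X_\Aut$ is a solution.
\item Given $P$ and a state formula over the atoms $F_aS$, it can be decided in
  polynomial space whether the formula holds at $\epsilon$ in
  $\Model_{\mathbf{C}_P}$.
\item If all guards are Boolean combinations of positive formulas $K_a\psi$, then
  $\mathbf{C}_P$ is the unique solution. So $(ii)$ verifies such protocols under
  common knowledge of the protocol.
\end{enumerate}
\end{corollary}

\begin{proof}
$(i)$ Check $\mathsf{AG}\bigwedge_\x(\mathsf{E}\x\leftrightarrow g_\x)$ at
$\epsilon$.

$(ii)$ Let $k$ bound the depth of the guards. Take as states the $k$-profiles for
the automaton that permits all calls and records familiarity with secrets. Let
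$\x$ lead from $\pi$ to $U_\x(\pi)$ if $g_\x$ holds at $\pi$. This automaton
permits exactly $\mathbf{C}_P$. It is commutative, because profiles are invariant
under $\equiv$ and a call disjoint from $\x$ does not change the truth of $g_\x$.
Its states have polynomial size and its transitions are computable in polynomial
space. So Section~\ref{sec:upper} applies.

$(iii)$ Let $X$ be a solution or $\mathbf{C}_P$. For $\cc\in X$, whether
$\cc.\x\in X$ depends only on the view of the caller of $\x$ at $\cc$. Swapping
adjacent disjoint calls does not change the view of any caller at her call. So
$X$ is closed.

We show by induction that a positive formula stays true when calls are appended,
and has the same truth values in $\Model_X$ as in $\Model_{\Sigma^*}$. Only the
case $K_a\psi$ needs an argument. By \eqref{eq:box} and the induction hypothesis,
in either model it holds at $\cc$ iff $\psi$ holds at $\partial_a\cc$. It stays
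true because, by (T1), $\partial_a(\cc.\x)$ is $\equiv$-equivalent to a
continuation of $\partial_a\cc$.

So the guards have the same truth values in both models. By induction on the
length of sequences, every solution equals $\mathbf{C}_P$, and $\mathbf{C}_P$ is
a solution. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

When calls carry entire views, private two-way calls differ sharply from all other
non-public types. Every information set then consists of the continuations of one
call sequence. For a fixed set of agents and a commutative finite-state protocol,
this brings the verification of nested and common knowledge down to polynomial
space. With at least eight agents, giving outsiders a clock or making the calls
one-way is enough to rule out any elementary algorithm.

Three questions remain open here. First, for the five remaining types we proved
only a lower bound. It relies on atomic propositions supplied by an automaton,
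and for $(\anon,\both)$ that automaton uses the clock and is not commutative. We
have not determined the complexity when only the atoms $F_aS$ are available.
Second, for arbitrary guards Corollary~\ref{cor:protocols} checks a proposed
finite-state solution, but does not decide whether a solution exists. Third,
Proposition~\ref{prop:class} concerns calls that transmit views. By
Theorem~\ref{thm:tell}, for the five remaining types and $n\ge6$, exchanging
formulas of bounded depth gives strictly less information, and the resulting
relations have still to be classified.

\begin{thebibliography}{99}

\bibitem{AGH15} K.R. Apt, D. Grossi, and W. van der Hoek. Epistemic protocols for
distributed gossiping. In \emph{TARK 2015}. arXiv:1606.07516.

\bibitem{AGH} K.R. Apt, D. Grossi, and W. van der Hoek. When are two gossips the
same? Types of communication in epistemic gossip protocols. arXiv:1807.05283,
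2018. Shorter version in \emph{LPAR-22}.

\bibitem{AW} K.R. Apt and D. Wojtczak. Verification of distributed epistemic
gossip protocols. \emph{J. Artif. Intell. Res.}, 62:101--132, 2018.

\bibitem{ADGH} M. Attamah, H. van Ditmarsch, D. Grossi, and W. van der Hoek.
Knowledge and gossip. In \emph{ECAI 2014}.

\bibitem{BS} B. Baker and R. Shostak. Gossips and telephones. \emph{Discrete
Math.}, 2:191--193, 1972.

\bibitem{BDL} P. Balbiani, H. van Ditmarsch, and C. Lerouvillois. Resolving
asynchronous distributed knowledge. arXiv:2606.31855, 2026.

\bibitem{BMM} L. Bozzelli, B. Maubert, and A. Murano. On the complexity of model
checking knowledge and time. \emph{ACM Trans. Comput. Log.}, 25(1), 2024.

\bibitem{CM} K.M. Chandy and J. Misra. How processes learn. \emph{Distributed
Computing}, 1:40--52, 1986.

\bibitem{CHMMR} M.C. Cooper, A. Herzig, F. Maffre, F. Maris, and P. R\'egnier.
Simple epistemic planning: generalised gossiping. arXiv:1606.03244, 2016.

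\bibitem{DS} S. Demri and Ph. Schnoebelen. The complexity of propositional linear
temporal logics in simple cases. \emph{Inf. Comput.}, 174:84--103, 2002.

\bibitem{DR} V. Diekert and G. Rozenberg, editors. \emph{The Book of Traces}.
World Scientific, 1995.

\bibitem{DGKP} H. van Ditmarsch, M. Gattinger, L.B. Kuijer, and P. Pardo.
Strengthening gossip protocols using protocol-dependent knowledge.
arXiv:1907.12321, 2019.

\bibitem{DHK} H. van Ditmarsch, W. van der Hoek, and L.B. Kuijer. The logic of
gossiping. \emph{Artif. Intell.}, 286:103306, 2020.

\bibitem{vEB} P. van Emde Boas. The convenience of tilings. In \emph{Complexity,
Logic, and Recursion Theory}. Marcel Dekker, 1997.

\bibitem{EGM} K. Engelhardt, P. Gammie, and R. van der Meyden. Model checking
knowledge and linear time: PSPACE cases. In \emph{LFCS 2007}.

\bibitem{EVW} K. Etessami, M.Y. Vardi, and Th. Wilke. First-order logic with two
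variables and unary temporal logic. \emph{Inf. Comput.}, 179:279--295, 2002.

\bibitem{FHMV} R. Fagin, J.Y. Halpern, Y. Moses, and M.Y. Vardi. \emph{Reasoning
about Knowledge}. MIT Press, 1995.

\bibitem{FK} L. Fleischer and M. Kufleitner. Testing Simon's congruence. In
\emph{MFCS 2018}.

\bibitem{GK} P. Gastin and D. Kuske. Satisfiability and model checking for
MSO-definable temporal logics are in PSPACE. In \emph{CONCUR 2003}.

\bibitem{HMo} J.Y. Halpern and Y. Moses. Knowledge and common knowledge in a
distributed environment. \emph{J. ACM}, 37:549--587, 1990.

\bibitem{HM} A. Herzig and F. Maffre. How to share knowledge by gossiping.
\emph{AI Communications}, 30(1), 2017.

\bibitem{Mey} R. van der Meyden. Common knowledge and update in finite
environments. \emph{Inf. Comput.}, 140:115--157, 1998.

\bibitem{MS} R. van der Meyden and N.V. Shilov. Model checking knowledge and time
in systems with perfect recall. In \emph{FSTTCS 1999}.

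\bibitem{MuS} M. Mukund and M. Sohoni. Keeping track of the latest gossip in a
distributed system. \emph{Distributed Computing}, 10:137--148, 1997.

\bibitem{Pen} W. Penczek. A temporal approach to causal knowledge. \emph{Logic J.
IGPL}, 8(1), 2000.

\bibitem{Ram} R. Ramanujam. Local knowledge assertions in a changing world. In
\emph{TARK 1996}.

\bibitem{Sim} I. Simon. Piecewise testable events. In \emph{Automata Theory and
Formal Languages}, LNCS 33, 1975.

\bibitem{Sto} L.J. Stockmeyer. \emph{The Complexity of Decision Problems in
Automata Theory and Logic}. PhD thesis, MIT, 1974.

\bibitem{Tij} R. Tijdeman. On a telephone problem. \emph{Nieuw Archief voor
Wiskunde}, 19:188--192, 1971.

\bibitem{VW} M.Y. Vardi and P. Wolper. Reasoning about infinite computations.
\emph{Inf. Comput.}, 115:1--37, 1994.

\bibitem{WI} Ph. Weis and N. Immerman. Structure theorem and strict alternation
hierarchy for FO$^2$ on words. \emph{Log. Methods Comput. Sci.}, 5(3), 2009.

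\bibitem{Zie} W. Zielonka. Notes on finite asynchronous automata. \emph{RAIRO
Theor. Inform. Appl.}, 21:99--135, 1987.

\end{thebibliography}

\end{document}
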